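# Depth Collapse of Continuous PDO-Based Spherical CNNs: Two Differential Layers Have the Separating Power of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical CNNs built from partial differential operators (PDOs) are rotation equivariant and use very few weights per filter. We determine what this economy costs in the continuous domain. Two smooth signals can be distinguished by a PDO classifier of some depth if and only if their derivatives of order at most three have different joint distributions over $SO(3)$. Hence two differential layers have the separating power of any depth, and we show that one layer does not. No genericity is assumed. The collapse is also Hölder stable: on signals with sufficiently many bounded derivatives, a fixed deep classifier with smooth activations is approximated within $\varepsilon$ by a two-layer one with $\mathrm{poly}(1/\varepsilon)$ channels and a Lipschitz head.

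On compact sets of analytic signals, in particular band-limited ones, a single differential layer followed by pooling is already universal for continuous invariant functions. We also prove a discrete counterpart. After a small random perturbation, a scalar signal with bounded $C^4$ norm can, with high probability, be reconstructed up to rotation in polynomial time from the pooled outputs of one layer on a sufficiently fine mesh.

## Introduction

Panoramic images, planetary fields and molecular potentials are functions on the sphere, and their labels often do not depend on how the sphere is rotated. Spherical CNNs encode this symmetry through group convolution (Cohen et al. 2018; Esteves et al. 2018). Their filters can cover the whole sphere, at the price of spectral transforms.

A cheaper approach takes each filter to be a linear combination of a few derivatives (Jiang et al. 2019; Shen et al. 2020). In the PDO-eS²CNN of (Shen et al. 2021), a filter is a second-order PDO with six weights, applied in every orientation. That work studies equivariance and its discretization error, and reports high accuracy with few parameters. It leaves open what such networks can compute.

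This is a real concern, because a PDO sees only an infinitesimal neighborhood and global pooling discards all positions. The apparent remedy is depth. Since $L$ layers reach derivatives of order $2L$, one might expect an infinite hierarchy of increasingly powerful models. We show that the hierarchy of separating power has exactly two levels. Throughout, depth counts differential layers and not pointwise ones.

Our contributions are as follows:

- In the continuous domain, two layers separate every pair of smooth signals that any depth separates, and one layer does not (Theorems 1 and 3).
- For smooth activations and signals with enough bounded derivatives, a fixed deep classifier can be replaced by a two-layer one with polynomially many channels. Dense outputs can also be approximated in $L^2$, on compact sets of signals, if a pooled vector is fed back to every location (Theorem 2).
- On compact sets of analytic signals, one layer is universal. With an analytic non-polynomial activation, $2D+1$ random filters separate all rotation orbits in a $D$-dimensional space of band-limited signals (Theorem 4).
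- For randomly perturbed scalar signals with bounded $C^4$ norm, one finely discretized layer of polynomial width retains the signal up to rotation with high probability, and a polynomial-time decoder recovers it (Theorem 5).

The exponents in our polynomial bounds are very large. The results concern expressive power, and they do not say that shallow networks are preferable in practice.

The rest of the paper is arranged as follows. Related Work reviews the closest results, and Prior Knowledge fixes the model. Depth Collapse treats the continuous domain, and Implementation treats the discrete one. All proofs are in the Supplementary Material.

## Related Work

Equivariant linear PDOs are classified by (Jenner and Weiler 2022). For nonlinear networks, (Yarotsky 2022) proves that a planar architecture built from derivatives is universal, with the number of differentiation layers allowed to grow with the accuracy. (Dym and Maron 2021) prove universality for point clouds, again with growing depth. For finite groups, (Pacini et al. 2025a) show that separating power stabilizes beyond some depth, and (Pacini et al. 2025b) derive universality results from this. Our signal spaces are infinite dimensional, and we find the exact threshold. Theorem 1 plays the role for PDO networks that the Weisfeiler–Leman test plays for graph networks (Xu et al. 2019).

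The closest mathematical precedent is Cartan's equivalence method (Olver 1995), which entered computer vision as the theory of differential signatures (Calabi et al. 1998). It shows that, under constant-rank hypotheses, finitely many differential invariants determine an object locally. Our rank count is Cartan's, and in the regular case it predicts the orders that we find. Without regularity, equal signatures need not imply congruence (Musso and Nicolodi 2009; Geiger and Kogan 2021). (Olver 2016) equips signatures with a weight, much as our jet distributions do, and (Schiele and Crowley 2000) recognize objects from histograms of local derivatives. By contrast with the classical theory, Theorem 1 has no rank hypothesis and is uniformly stable across all changes of rank, while Theorems 4 and 5 are global.

We borrow several techniques. Replacing a smooth function by Taylor polynomials on small balls follows (Yomdin 1983). The count $2D+1$ comes from the finite witness theorem of (Amir et al. 2023). Theorem 5 is a smoothed analysis in the sense of (Spielman and Teng 2004), and its injectivity step adapts the counting argument of (Sauer, Yorke, and Casdagli 1991).

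## Prior Knowledge

### Frames and Jets

A signal is a smooth map $s:\mathcal S^2\to\mathbb R^c$, and rotations act by $\pi_R[s](P)=s(R^{-1}P)$. We give $SO(3)$ its Haar probability measure and the bi-invariant distance $d$ defined by the rotation angle. Let $n=(0,0,1)^T$, and let $Z(\cdot)$ and $Y(\cdot)$ be the rotations about the $z$ and $y$ axes. An element $R$ is a frame at the point $Rn$, and we lift $s$ to $\bar s(R)=s(Rn)$.

Let $E_1,E_2,E_3$ be the orthonormal basis of $\mathfrak{so}(3)$ with $E_1n=(1,0,0)^T$, $E_2n=(0,1,0)^T$ and $E_3=Z'(0)$. Put $X_if(R)=\frac{d}{dt}f(Re^{tE_i})|_{t=0}$. Then

$$[X_1,X_2]=X_3,\quad [X_2,X_3]=X_1,\quad [X_3,X_1]=X_2,\quad X_3\bar s=0. \tag{1}$$

The **$k$-jet** $J_k[s](R)\in\mathbb R^{N_k}$ lists the derivatives $s_{i_1\cdots i_j}=X_{i_1}\cdots X_{i_j}\bar s(R)$ with $0\le j\le k$ and indices in $\{1,2\}$. We write $\|s\|_{C^k}=\sup|J_k[s]|$. Since $s_{12}=s_{21}$, the 2-jet has six entries per channel: the value, the gradient and the Hessian in the frame $R$.

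By (1), $X_3J_k$ is a fixed linear function of $J_k$. So turning the frame by $A\in SO(2)$ acts linearly on jets, and the matrix

$$dJ_k=(X_1J_k,\;X_2J_k,\;X_3J_k)$$

is a fixed linear function of $J_{k+1}$. In particular, $X_3s_1=s_2$ and $X_3s_2=-s_1$.

The **jet distribution** $\mu_k[s]$ is the law of $J_k[s](R)$ for a uniformly random $R$. It is unchanged when $s$ is rotated. We compare distributions in the 1-Wasserstein distance $W$.

### PDO-Based Spherical CNNs

The filters and layers of (Shen et al. 2021) take the form

$$\chi_{\boldsymbol w}=w_1+w_2X_1+w_3X_2+w_4X_1^2+\tfrac{w_5}{2}(X_1X_2+X_2X_1)+w_6X_2^2,$$

$$\Psi[s]=\chi_{\boldsymbol w}\bar s,\qquad \Phi[f]=\int_{SO(2)}\chi_{\boldsymbol w_A}\big[f(\cdot\,A)\big]\,d\nu(A),$$

where $\nu$ is a finite measure and $\boldsymbol w_A$ is continuous in $A$. Here derivatives carry the frame by parallel transport. Holding the third Euler angle fixed instead would add a term $\cot\beta\,X_3$ at colatitude $\beta$, which does not commute with rotations. The two conventions agree for $\Psi$.

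An **$L$-layer network** consists of one multichannel $\Psi$ and $L-1$ multichannel $\Phi$'s, interleaved with biases, skip connections, $1\times1$ convolutions and activations. Activations must be smooth if they are differentiated later, and locally Lipschitz otherwise. By the chain rule, the output is

$$T[s]=h\circ J_{2L}[s] \tag{2}$$

for a locally Lipschitz $h$ that does not depend on $s$.

A **classifier** applies a locally Lipschitz head $\mathcal H$ to the pooled vector:

$$F(s)=\mathcal H(m[s]),\qquad m[s]=\int T[s]\,dR=\int h\,d\mu_{2L}[s]. \tag{3}$$

A **network with context** instead appends $m[s]$ to the features at every frame and applies further pointwise layers, in the manner of (Hu, Shen, and Sun 2018).

One linear layer outputs $J_2$, and a second one outputs $J_3$. For the second layer, take $\nu$ to be the unit mass at the identity. Haar measure also works, with the weight $1+2\cos\gamma+2\cos2\gamma$ at $A=Z(\gamma)$. All networks that we construct consist of these linear layers followed by pointwise ones.

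## Depth Collapse

### Third-Order Jets Determine All Jet Distributions

At a single point, higher derivatives are independent of lower ones. Their distribution is not.

**Theorem 1** *Let $k\ge3$.*

*(a) For any two smooth signals $s,s'$, there is a Borel map $h$ such that $J_k[s]=h\circ J_3[s]$ and $J_k[s']=h\circ J_3[s']$ almost everywhere. In particular, $\mu_3[s]=\mu_3[s']$ implies $\mu_k[s]=\mu_k[s']$.*

*(b) There are $r$, $C$ and $\alpha\in(0,1]$, depending only on $k$ and $c$, such that whenever $\|s\|_{C^r},\|s'\|_{C^r}\le1$,*

$$W(\mu_k[s],\mu_k[s'])\le C\,W(\mu_3[s],\mu_3[s'])^{\alpha}. \tag{4}$$

For any continuous non-polynomial $\sigma$, the integrals of the functions $\sigma(\langle \boldsymbol w,y\rangle+w_0)$ determine a compactly supported measure (Leshno et al. 1993). Together with (3), this shows that the following are equivalent:

1. Some classifier, of any depth, distinguishes $s$ from $s'$.
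2. $\mu_3[s]\ne\mu_3[s']$.
3. Some two-layer classifier distinguishes $s$ from $s'$.

The list is unchanged if (2) is allowed to be any locally bounded Borel function of a finite jet.

### Replacing a Deep Network by Two Layers

**Theorem 2** *(a) Let $F$ be an $L$-layer classifier. There are $r,a$ depending only on $L$ and $c$, and a constant $C_F$, with the following property. For every $\varepsilon\in(0,1/2]$, some two-layer ReLU classifier, with at most $C_F\varepsilon^{-a}$ channels and a $C_F\varepsilon^{-a}$-Lipschitz head, is within $\varepsilon$ of $F$ on all signals with $\|s\|_{C^r}\le1$.*

*(b) Let $T$ be a network of any depth, and let $\mathcal K$ be compact in $C^\infty$. Then two-layer ReLU networks with context approximate $T$ in $L^2(SO(3))$, uniformly on $\mathcal K$.*

Other bounds on $\|s\|_{C^r}$ reduce to (a) by rescaling. The head can be approximated by a multilayer perceptron (MLP), whose size we do not bound. The context in (b) is needed, because a fixed function of the 4-jet cannot reproduce a fifth derivative.

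### Two Layers Are Necessary

**Theorem 3** *There are smooth scalar signals $s,s'$ with $\mu_2[s]=\mu_2[s']$ and $\mu_3[s]\ne\mu_3[s']$. Thus a two-layer classifier distinguishes them, and no one-layer classifier does.*

The example is a silhouette with a blurred edge, together with its mirror image.

Note also that no depth separates all smooth signals. If $s$ is a sum of two bumps with disjoint supports, then no $\mu_k[s]$ depends on their relative position.

### One Layer Is Universal on Analytic Signals

Both obstructions disappear for real-analytic signals. These include the space $\mathcal P_B$ of signals of bandwidth at most $B$, which has dimension $D=c(B+1)^2$.

**Theorem 4** *(a) Analytic signals $s,s'$ satisfy $\mu_2[s]=\mu_2[s']$ if and only if $s'=\pi_R[s]$ for some $R\in SO(3)$.*

*(b) Let $\mathcal K$ be a rotation-invariant set of analytic signals that is compact in $C^\infty$. Every continuous invariant function on $\mathcal K$ is a uniform limit of one-layer ReLU classifiers with MLP heads. Every continuous equivariant map $\mathcal K\to C(SO(3))$ is a limit in $L^2$, uniformly on $\mathcal K$, of one-layer ReLU networks with context.*

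*(c) Let $\sigma$ be real analytic and not a polynomial. For almost every choice of $2D+1$ filters $\Psi_i$ and biases $b_i$, two signals in $\mathcal P_B$ have the same values*

$$\int\sigma\big(\Psi_i[s](R)+b_i\big)\,dR,\qquad i=1,\dots,2D+1,$$

*if and only if they differ by a rotation.*

Part (c) gives a precise meaning to parameter efficiency. For scalar signals, $7(2D+1)$ weights retain everything except the pose.

For $B\ge2$, neither the order nor the number of filters can be improved much. Consider $s=x^2+2y^2+x+y+z$. A rotation that preserves its even part is diagonal. So $s$ has trivial stabilizer and is not a rotation of its mirror image. First-order filters never distinguish a signal from its mirror image (see the proof of Theorem 3), so order two is necessary. Moreover, the orbit space is a manifold of dimension $D-3$ near $s$, so any continuous separating map needs at least $D-3$ outputs.

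## Implementation

### Discretized Layers

Theorem 4 rests on analytic continuation and gives no bound on the required precision. We now show that one layer also suffices on a mesh, at polynomial cost and without analyticity.

A discretization consists of a finite set of frames $\Omega\subset SO(3)$ and estimates $\hat J[s]$ of $J_2[s]$ on $\Omega$. It has **accuracy $\rho$** if $\Omega$ is $\rho$-dense and $|\hat J[s]-J_2[s]|\le\rho\|s\|_{C^4}$ on $\Omega$ for all $s$. The discrete layer uses $\hat J$ in place of $J_2$, and pooling is the plain average over $\Omega$.

(Shen et al. 2021) use the vertices of the level-$\ell$ icosahedral mesh, $N$ orientations, and a least-squares fit over the nearest neighbors. The Taylor estimate behind their Theorem 3 gives accuracy $O(2^{-\ell}+1/N)$.

### Reconstruction Analysis

Let $c=1$, and let $\xi$ be uniformly distributed in the $L^2$ unit ball of $\mathcal P_5$.

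**Theorem 5** *There is an absolute constant $a$ with the following property. For each $\varepsilon\in(0,1/2]$, there are a one-layer ReLU network with at most $\varepsilon^{-a}$ channels and a decoder using at most $\varepsilon^{-a}$ arithmetic operations for which the following holds.*

*Let $\|s_0\|_{C^4}\le1$, $\varepsilon\le\tau\le1$ and $s=s_0+\tau\xi$. With probability at least $1-\varepsilon$, for every discretization of accuracy $\rho\le\varepsilon^a$ and every rotated copy of $s$ as input, the decoder maps the pooled outputs to a function $\hat s$ with*

$$\min_{R\in SO(3)}\ \sup_{\mathcal S^2}\big|\hat s-\pi_R[s]\big|\le\varepsilon .$$

*This remains true if each pooled output has an error of at most $1/(5|\Omega|)$.*

The decoder is given $|\Omega|$, but not $s_0$, $\tau$ or $\xi$. Any invariant classifier that is Lipschitz in the supremum norm, including one with global filters, can then be evaluated on $\hat s$ with error $O(\varepsilon)$.

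## Conclusions

In the continuous domain, PDO-based spherical classifiers of all depths see exactly the distribution of third-order jets. Two differential layers reach this limit, and one layer is enough for band-limited or randomly perturbed signals. The collapse does not cover discrete networks whose stencils and downsampling create a receptive field of fixed positive size. It remains open to find the best exponents in (4) and in Theorem 5.

## Supplementary Material

Given two signals $s,s'$, let $M$ be the disjoint union of two copies of $SO(3)$. Let $J_k$ denote the map on $M$ that equals $J_k[s]$ on the first copy and $J_k[s']$ on the second.

We repeatedly use the following fact.

$(*)$ *If a continuous map $f$ on $M$ is constant on the fibers of $J_k$ within a set of full measure, then $f=h\circ J_k$ almost everywhere for a Borel map $h$.*

Indeed, shrink the set to a countable union of compact sets, still of full measure. The induced map $h$ is continuous on the image of each of them, and we set it to zero elsewhere.

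### Proof of Theorem 1

The rank of $dJ_k$ may change on complicated sets of positive measure. We therefore work with an approximate rank, and we need two estimates.

**Lemma 1** *(a) Let $f$ be a function on $M$ whose derivatives of order at most $e$ are $O(1)$, where $e\ge2$. Let $\ell=\varepsilon^e$, with $\varepsilon$ small. Outside a set of measure $O(\varepsilon)$, every $x$ satisfies*

$$\sup_{B(x,\ell)}\big(|f|+\ell|df|\big)\le O(\ell^{-1})\big(|f(x)|+\ell^e\big).$$

*(b) Let $f$ be defined on a convex set of diameter at most one in $\mathbb R^m$, $1\le m\le3$, with second derivatives bounded by $K\ge1$. For $0<\zeta\le1$, the set $\{|f|\le\delta,\ |\nabla f|\ge\zeta\}$ has measure $O(K\delta/\zeta^2)$.*

*Proof.* (a) Cover $M$ by $O(\ell^{-3})$ balls of radius $\ell$. On each doubled ball $V$, use exponential coordinates and let $P$ be the Taylor polynomial of $f$ of degree less than $e$. Then $|f-P|+\ell|d(f-P)|=O(\ell^e)$ on $V$.

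The Remez inequality of (Brudnyi and Ganzburg 1973) states that $\sup_V|P|\le(12|V|/|E|)^{e}\sup_E|P|$ for every $E\subset V$ of positive measure. So the set where $|P|<\ell\sup_V|P|$ has measure at most $12\varepsilon|V|$. Remove all these sets. At a remaining point $x$ of the original ball, we have $B(x,\ell)\subset V$ and $\sup_V|P|\le\ell^{-1}|P(x)|$. Finally, $\ell\sup_V|dP|=O(\sup_V|P|)$ by scaling and equivalence of norms.

(b) At each point of the set, some partial derivative has size at least $\zeta/2$. Cut each line in that direction into $O(K/\zeta)$ intervals of length at most $\zeta/(4K)$. On an interval containing such a point, $f$ is monotone with slope at least $\zeta/4$. So $|f|\le\delta$ on a length of at most $8\delta/\zeta$. Apply Fubini's theorem. ∎

For $\eta\in(0,1)$, call a minor of $dJ_i(x)$ **large** if its absolute value is at least $\eta$. The empty minor equals one. Let $\mathrm{rk}_i(x)$ be the greatest size of a large minor. It is nondecreasing in $i$ and at most three.

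**Lemma 2** *Fix $k\ge2$ and $c$. There are $r,a$ such that the following holds for all small $\varepsilon$ and all $s,s'$ of $C^r$ norm at most one. There is a set $M_\varepsilon\subset M$, whose complement has measure $O(\varepsilon)$, such that each pair $x,x'\in M_\varepsilon$ has a threshold $\eta\in(0,\varepsilon]$ with these properties.*

*(i) If $k\ge3$, then $\mathrm{rk}_{k-1}=\mathrm{rk}_k$ at $x$ and at $x'$.*

*(ii) If $\mathrm{rk}_{k-1}=\mathrm{rk}_k$ at $x$ and at $x'$, and $|J_k(x)-J_k(x')|\le\varepsilon^a$, then $|J_{k+1}(x)-J_{k+1}(x')|\le\varepsilon$.*

*Proof.* Let $p$ be the number of minors of $dJ_k$. They include the minors of $dJ_i$ for $i\le k$. For a large integer $Q$, put

$$e=Q^{2p+1},\quad r=e+k+1,\quad a=e^2,\quad \ell=\varepsilon^e,\quad \eta_j=\ell^{\,Q^j}\ \ (0\le j\le2p).$$

Below, $\eta$ is one of the $\eta_j$, so that $\eta\le\ell$ and $\varepsilon^a=\ell^e\le\eta^Q$. The letter $b$ denotes exponents that do not depend on $Q$. We write $u\approx v$ for $|u-v|\le\eta^{Q-b}$. Only finitely many $b$ occur, and $Q$ is chosen much larger than all of them. Constant factors are then absorbed into $\eta^{-1}$ by taking $\varepsilon$ small.

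*Step 1: a gap.* Remove from $M$ the exceptional sets of Lemma 1(a) for all $p$ minors. Let $x,x'$ be remaining points. The $2p+1$ intervals $(\eta_j^Q,\eta_j)$ are disjoint, so one of them contains the absolute value of no minor at $x$ or $x'$. Take this $\eta_j$ as $\eta$. Then:

$(\dagger)$ *A minor that is not large at $x$ has absolute value at most $\eta^Q$ there. It and its first derivatives are $\approx0$ on $B(x,\ell)$. The same holds for $x'$.*

*Step 2: charts.* A **pivot** at $x_0\in M$ is a choice of $m\le3$ components $f=(f_1,\dots,f_m)$ of $J_k$ and $m$ of the fields $X_i$ whose minor at $x_0$ has absolute value at least $\eta/2$. Let $\theta$ be the $3-m$ exponential coordinates at $x_0$ that belong to the other fields.

The map $(f,\theta)$ has bounded derivatives, and its Jacobian at $x_0$ has absolute value at least $\eta/2$. By the inverse function theorem, it defines coordinates $(t,\theta)$, with $t=f$, on a set $U$ corresponding to $|t-f(x_0)|<\eta^3$, $|\theta|<\eta^3$. Here $B(x_0,\eta^4)\subset U\subset B(x_0,O(\eta^2))$, and the inverse map has first and second derivatives at most $\eta^{-b}$.

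Suppose that $d(x,x_0)\le\eta^5$, that $f$ consists of components of $J_i$ with $i\le k$, and that $\mathrm{rk}_i(x)=m$. Then $U\subset B(x,\ell)$, and

$$\partial_\theta J_i\approx0\ \text{ on } U,\ \text{ together with its first derivatives.} \tag{5}$$

Indeed, since $f=t$, each entry of $\partial_\theta J_i$ is zero or, up to sign, an $(m+1)$-minor of the Jacobian of $J_i$ in these coordinates. By the Cauchy–Binet formula, it is a combination of $(m+1)$-minors of $dJ_i$. The coefficients and their derivatives are at most $\eta^{-b}$, so $(\dagger)$ gives (5).

*Step 3: ranks stabilize.* Suppose that $\mathrm{rk}_i(x)=\mathrm{rk}_{i+1}(x)=m$ and $i+2\le k$. We claim that $\mathrm{rk}_{i+2}(x)=m$. This is clear if $m=3$.

Otherwise, take a pivot from $J_i$ at $x_0=x$. Let $V$ be one of the coordinate fields $\partial_\theta$, and let $X$ be $X_1$ or $X_2$. Since $Vf=0$ and $Xf$ consists of components of $J_{i+1}$, (5) gives $[V,X]f=VXf\approx0$. Thus the $t$-components of $[V,X]$ are $\approx0$, while its $\theta$-components are at most $\eta^{-b}$. By (5) again,

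$$VXJ_{i+1}=XVJ_{i+1}+[V,X]J_{i+1}\approx0 .$$

Hence $\partial_\theta J_{i+2}\approx0$. All minors of $dJ_{i+2}(x)$ of size greater than $m$ are therefore $\approx0$, which proves the claim.

*Step 4: proof of (i).* If $\mathrm{rk}_0(x)=0$, then $s_1,s_2$ and their derivatives are $\approx0$ by $(\dagger)$. So $\mathrm{rk}_1(x)=0$, and Step 3 makes all the ranks zero.

If $\mathrm{rk}_0(x)\ge1$, then some channel $u$ has $|u_j(x)|\ge\eta$ for some $j\in\{1,2\}$. Since $X_3u=0$ and $X_3u_{3-j}=\pm u_j$, the minor of $dJ_1$ with rows $(u,u_{3-j})$ and columns $(X_j,X_3)$ is $\pm u_j^2$. Its absolute value exceeds $\eta^Q$, so it is large, and $\mathrm{rk}_1(x)\ge2$. Therefore either $\mathrm{rk}_1=\mathrm{rk}_2$ or $\mathrm{rk}_2=3$. In both cases $\mathrm{rk}_2=\dots=\mathrm{rk}_k$ at $x$. The same argument applies at $x'$.

*Step 5: removing crossings.* We now complete the definition of $M_\varepsilon$. For each of the $2p+1$ values of $\eta$, fix an $\eta^5$-net of $M$ with $O(\eta^{-15})$ points. Each pivot with $m\ge1$ at a net point gives a chart $U$ and a **sheet** $S(t)=J_k(t,0)$.

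For every ordered pair of sheets $S,S'$ with the same $f$, consider the set of $t$ in their common domain at which

$$|S(t)-S'(t)|\le\eta^{Q/2}\quad\text{and}\quad|dS(t)-dS'(t)|>\eta^2 .$$

By Lemma 1(b), applied to each component, this set has measure at most $\eta^{Q/2-b}$. Remove the points of $U$ whose $t$-coordinate lies in it. There are $O(\eta^{-30})$ pairs, so for large $Q$ the total measure removed is $O(\varepsilon)$. What remains after Steps 1 and 5 is $M_\varepsilon$.

*Step 6: proof of (ii).* We have $J_k(x)\approx J_k(x')$, and hence $dJ_{k-1}(x)\approx dJ_{k-1}(x')$. By the gap, the same minors of $dJ_{k-1}$ are large at both points. So all four ranks in the hypothesis equal one number $m$.

If $m=0$, then $dJ_k\approx0$ at both points. Otherwise, choose a large $m$-minor of $dJ_{k-1}$, with rows $f$. It is a pivot at the net points nearest to $x$ and to $x'$. Let $S,S'$ be the corresponding sheets, and put $t=f(x)\approx f(x')$. This point lies in both domains. Integrating (5) in $\theta$ gives

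$$J_k(x)\approx S(t),\qquad dJ_k(x)\approx dS(t)\,df(x),$$
$$J_k(x')\approx S'(t),\qquad dJ_k(x')\approx dS'(t)\,df(x').$$

Thus $|S(t)-S'(t)|\le\eta^{Q/2}$. Since $x$ was not removed, $|dS(t)-dS'(t)|\le\eta^2$. Also $df(x)\approx df(x')$, because $f$ comes from $J_{k-1}$.

In both cases $|dJ_k(x)-dJ_k(x')|=O(\eta^2)$. As $J_{k+1}$ consists of $J_0$, $X_1J_k$ and $X_2J_k$, this proves (ii). ∎

*Proof of Theorem 1.* Apply Lemma 2 at the orders $3,\dots,k-1$, with $\varepsilon$ replaced by suitable powers of itself, and intersect the resulting sets. We obtain new $r,a$ and sets $M_\varepsilon$, with complements of measure $O(\varepsilon)$, such that for $x,x'\in M_\varepsilon$,

$$|J_3(x)-J_3(x')|\le\varepsilon^a\ \Longrightarrow\ |J_k(x)-J_k(x')|\le\varepsilon . \tag{6}$$

(a) Multiply both signals by a constant so that their $C^r$ norms are at most one. By the Borel–Cantelli lemma, almost every point lies in $M_{2^{-j}}$ for all large $j$. For two such points, (6) shows that equal 3-jets imply equal $k$-jets. Now apply $(*)$.

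(b) Suppose that $W(\mu_3[s],\mu_3[s'])\le\varepsilon^{a+1}$. By disintegration, an optimal coupling lifts to random frames $x,x'$, each uniform on its own copy of $SO(3)$, with $\mathbb E|J_3(x)-J_3(x')|\le\varepsilon^{a+1}$. By Markov's inequality, (6) applies with probability $1-O(\varepsilon)$. Since $|J_k|\le1$, we get $\mathbb E|J_k(x)-J_k(x')|=O(\varepsilon)$. This proves (4) with $\alpha=1/(a+1)$ for small distances, and enlarging $C$ covers the rest. ∎

### Proof of Theorem 2

(a) By (3) and (4), we have $|F(s)-F(s')|\le C\,W(\mu_3[s],\mu_3[s'])^\alpha$ on the unit ball of $C^r$. As in (Yarotsky 2018), define a hat function on $\mathbb R^{N_3}$ by

$$\phi(y)=\mathrm{ReLU}\big(1-\max(0,y_1,\dots,y_{N_3})+\min(0,y_1,\dots,y_{N_3})\big).$$

Its integer translates sum to one, because $\phi(y-z)$ is the length of the set of $u\in[0,1)$ with $\lfloor y_i+u\rfloor=z_i$ for all $i$.

Let $m_z[s]=\int\phi(J_3[s]/\delta-z)\,dR$. Only $O(\delta^{-N_3})$ indices $z$ matter, and each needs a bounded number of pointwise ReLU units. The measure with mass $m_z[s]$ at $\delta z$ is within $O(\delta)$ of $\mu_3[s]$. Hence

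$$|F(s)-F(s')|\le C'\big(\delta+|m[s]-m[s']|_1\big)^\alpha\le C'\delta^\alpha+C'\delta^{\alpha-1}|m[s]-m[s']|_1 .$$

Take the head $\mathcal H'(m)=\inf_{s'}\{F(s')+C'\delta^{\alpha-1}|m-m[s']|_1\}$, where $s'$ ranges over the unit ball. It is $C'\delta^{\alpha-1}$-Lipschitz in the $\ell^1$ norm, and $F(s)-C'\delta^\alpha\le\mathcal H'(m[s])\le F(s)$. Choose $C'\delta^\alpha=\varepsilon$.

(b) This follows from (2), Theorem 1(a) and the next lemma. ∎

**Lemma 3** *Let $k\in\{2,3\}$, let $\mathcal K$ be compact, and let $T:\mathcal K\to L^2(SO(3))$ be continuous. Suppose that, whenever $s,s'\in\mathcal K$ satisfy $\mu_k[s]=\mu_k[s']$, there is a Borel map $h$ with $T[s]=h\circ J_k[s]$ and $T[s']=h\circ J_k[s']$ almost everywhere. Then $T$ is a uniform limit of $(k-1)$-layer ReLU networks with context.*

*Proof.* The set $\mu_k(\mathcal K)$ is compact. For each $\mu$ in it, $h$ is unique in $L^2(\mu)$, so one $h$ serves all signals with this distribution. Choose a continuous $h_\mu$ with $\|h-h_\mu\|_{L^2(\mu)}<\varepsilon$.

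The signals with $\|T[s]-h_\mu\circ J_k[s]\|_{L^2}\ge\varepsilon$ form a compact set whose image under $\mu_k$ misses $\mu$. The complement of this image is an open neighborhood of $\mu$. Take a finite subcover, with functions $h_i$ and a subordinate partition of unity $\beta_i$. Then $\sum_i\beta_i(\mu_k[s])\,h_i\circ J_k[s]$ is within $\varepsilon$ of $T[s]$ for all $s\in\mathcal K$.

Pooled ReLU units separate the points of $\mu_k(\mathcal K)$. By the Stone–Weierstrass theorem, each $\beta_i$ is a uniform limit of polynomials in such units. This yields an approximation that is a continuous function of $(J_k[s](R),m[s])$ on a compact set. An MLP approximates that function uniformly (Leshno et al. 1993). ∎

### Proof of Theorem 3

Let $O=\mathrm{diag}(1,-1,1)$ and $s'=s\circ O$. Then $\bar s'(R)=\bar s(ORO)$. So $\mu_k[s']$ is the image of $\mu_k[s]$ under the map $\iota$ that negates every entry with an odd number of indices equal to 2.

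The measure $\mu_k[s]$ is an average of uniform measures on $SO(2)$-orbits of jets, and $\iota$ reverses the direction of this action. Hence $\mu_k[s']=\mu_k[s]$ if at every point some frame has an $\iota$-fixed $k$-jet. For a scalar signal and $k=1$, a frame aligned with the gradient always has this property.

Let $\Gamma(v)$ be a smooth closed curve of unit speed, with unit normal $N(v)$ and geodesic curvature $\kappa(v)$. In the coordinates $(t,v)\mapsto\cos t\,\Gamma(v)+\sin t\,N(v)$, the metric is $dt^2+j^2dv^2$, where $j=\cos t-\kappa(v)\sin t$. Wherever $j\ne0$, a function $\varphi(t)$ satisfies

$$\Delta\varphi=\varphi''+\varphi'\,\frac{\partial_tj}{j},\qquad \partial_v\Delta\varphi=-\frac{\varphi'\kappa'}{j^2}. \tag{7}$$

Choose a simple curve $\Gamma$ with $\int\kappa'^3\,dv\ne0$. For example, take the curve of latitude $\epsilon g(\alpha)$ at longitude $\alpha$, where $g=\sin2\alpha+\sin4\alpha$ and $\epsilon$ is small. Then $\kappa=\pm\epsilon(g''+g)+O(\epsilon^2)$ in $C^1$, and

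$$\int_0^{2\pi}(6\cos2\alpha+60\cos4\alpha)^3\,d\alpha=3240\pi .$$

Let $s=\varphi(t)$ rise smoothly from 0 to 1 across a thin tube around $\Gamma$, and let it be constant on each side of the tube. In the frame aligned with $\nabla t$, we have $s_2=s_{12}=0$. So $\mu_2[s']=\mu_2[s]$.

On the other hand, $\psi=s_1X_2\Delta s-s_2X_1\Delta s$ is a function of $J_3$ that is odd under $\iota$. By (7), it equals $\pm\varphi'^2\kappa'/j^3$ in the tube, with a fixed sign. Therefore

$$\int_{\mathcal S^2}\psi^3=\pm\int\varphi'(t)^6\int\kappa'^3j^{-8}\,dv\,dt .$$

For a thin tube, the inner integral is nonzero and has constant sign. So $\int\psi^3\,d\mu_3[s']=-\int\psi^3\,d\mu_3[s]\ne0$. ∎

### Proof of Theorem 4

**Lemma 4** *For an analytic signal, $\operatorname{rank}dJ_1=\operatorname{rank}dJ_2$ almost everywhere.*

*Proof.* This is clear for a constant signal. If $dJ_1$ has rank three somewhere, then it has rank three almost everywhere, and so does $dJ_2$. Assume therefore that $\operatorname{rank}dJ_1\le2$ everywhere and that some channel $u$ is not constant.

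Where $\nabla u\ne0$, the minor $\pm u_j^2$ of Step 4 shows that the rank is exactly two. Also $X_3J_1\neq0$, so the kernel of $dJ_1$ projects to a nonzero tangent direction on the sphere. This direction annihilates $|\nabla u|^2$ and all channels of $s$. These functions are therefore constant along regular level curves of $u$.

Let $\Gamma$ be a component of a regular level set of $u$. Near $\Gamma$, both $s$ and $|\nabla u|$ are functions of $u$. So some function of $u$ vanishes on $\Gamma$ and has unit gradient, and it is the signed distance $t$ from $\Gamma$. Thus $s(\cos t\,\Gamma(v)+\sin t\,N(v))$ is independent of $v$ for small $t$. By analyticity in $t$, this holds for all $t$. Let $\varphi(t)$ be its $u$-component.

At $t=\operatorname{arccot}\kappa(v)$, we have $j=0$ and $\partial_tj\ne0$. Since $\Delta u$ is bounded, (7) forces $\varphi'(\operatorname{arccot}\kappa(v))=0$. If $\kappa$ were not constant, $\varphi'$ would vanish on an interval and hence everywhere, contradicting $\varphi'(0)\ne0$.

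So $\Gamma$ is a circle, and $s$ is invariant under the rotations about its axis. It follows that $\operatorname{rank}dJ_2\le2$ everywhere. Since $\nabla u\ne0$ almost everywhere, both ranks equal two almost everywhere. ∎

*Proof of Theorem 4.* (a) Rescale the signals, and apply Lemma 2 with $k=2$ and $\varepsilon=2^{-j}$. At fixed points $x,x'$, the approximate ranks equal the true ranks once $\varepsilon$ is small. By Lemma 4 and the Borel–Cantelli lemma, equal 2-jets imply equal 3-jets within a set of full measure. By Theorem 1(a), after removing another null set they imply equal jets of all orders.

By (1), the lifted signals then have the same Taylor series at $x$ and $x'$. Since they are analytic and $SO(3)$ is connected, we obtain the following within a set $M_0$ of full measure:

$$J_2(x)=J_2(x')\ \Longrightarrow\ \text{the rotation }x'x^{-1}\text{ carries the signal of }x\text{ to the signal of }x'. \tag{8}$$

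We may take $M_0$ to be $\sigma$-compact. If $\mu_2[s]=\mu_2[s']$, then the images under $J_2$ of its two halves both have full measure, so they intersect. Now (8) gives the rotation. The converse is immediate.

(b) By (a) and compactness, a continuous invariant function on $\mathcal K$ is a continuous function of $\mu_2[s]$. The last paragraph of the proof of Lemma 3 approximates it. If $T$ is equivariant, then by (8) its outputs agree at any $x,x'\in M_0$ with equal 2-jets. So $(*)$ and Lemma 3 apply with $k=2$.

(c) The finite witness theorem (Amir et al. 2023) states the following. If $G(s;\theta)$ is real analytic on $\mathbb R^D\times\mathbb R^{D'}$, then for almost every $(\theta_1,\dots,\theta_{2D+1})$, any two inputs that agree under all $G(\cdot;\theta_i)$ agree under $G(\cdot;\theta)$ for every $\theta$.

Apply it to the analytic function $G(s;\boldsymbol w,w_0)=\int\sigma(\langle\boldsymbol w,J_2[s]\rangle+w_0)\,dR$. Agreement for all parameters means equality of $\mu_2$, and (a) finishes the proof. ∎

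### Proof of Theorem 5

It suffices to obtain error $O(\varepsilon)$ and failure probability $O(\varepsilon)$ for small $\varepsilon$, with absolute constants. Note that $\|s\|_{C^4}=O(1)$.

Write $J=J_2[s]$ and identify $\mathfrak{so}(3)$ with $\mathbb R^3$. For a 2-jet $y=(y_0,y_1,y_2,y_{11},y_{12},y_{22})$, put $p(y)=(y_0,y_1,y_2)$ and $\operatorname{grad}y=(y_1,y_2)$. Then $dJ_1=\Lambda(J)$, where

$$\Lambda(y)=\begin{bmatrix}y_1&y_2&0\\ y_{11}&y_{12}&y_2\\ y_{12}&y_{22}&-y_1\end{bmatrix},\qquad \det\Lambda(y)=y_1y_2(y_{11}-y_{22})+(y_2^2-y_1^2)y_{12}.$$

With an absolute integer $q\ge1$ that is fixed in Step 3, set

$$\eta=\varepsilon^4,\quad \zeta=\varepsilon^7\eta^{12q},\quad \omega=\varepsilon\zeta,\quad \lambda=\varepsilon^8\eta^2\omega,\quad \delta=\varepsilon^2\zeta^2\lambda .$$

*Step 1: the network.* Let $\delta'=\delta^2/12$. For each $z\in\delta'\mathbb Z^6$ in a sufficiently large fixed ball, use the feature $\mathrm{ReLU}(1-|\hat J-z|_1/(6\delta'))$. It is computed by $\Psi$, a ReLU, a $1\times1$ convolution and another ReLU. Let $\mathcal Y$ be the set of $z$ whose reported pooled output exceeds $1/(4|\Omega|)$.

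Every $z\in\mathcal Y$ has a positive true output, so it lies within $6\delta'$ of an estimated jet. Conversely, the grid point nearest to an estimated jet has true output at least $1/(2|\Omega|)$, so it lies in $\mathcal Y$. Thus, for large $a$, the Hausdorff distance between $\mathcal Y$ and $J(SO(3))$ is at most $6\delta'+O(\rho)\le\delta^2$. The set $J(SO(3))$ is the same for all rotated copies of $s$.

*Step 2: the decoder.* Let $\gamma(t)=Z(\varepsilon t)e^{tE_1}$ for $0\le t\le3\pi/\varepsilon$. Put $\gamma_i=\gamma(i\delta)$, and write $\gamma_{i+1}=\gamma_ie^{v_i}$ with $|v_i|\le2\delta$. There are $O(1/(\varepsilon\delta))$ indices, and the points $\gamma_in$ are $O(\varepsilon)$-dense in $\mathcal S^2$.

A **track** is a sequence $y^i\in\mathcal Y$, over the same indices, such that

$$|\operatorname{grad}y^i|\ge2\eta,\qquad |y^{i+1}-y^i|\le C_0\delta,\qquad |p(y^{i+1})-p(y^i)-\Lambda(y^i)v_i|\le C_0\delta^2 .$$

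By Taylor's theorem, we can fix $C_0$ so that the last two conditions hold whenever $|y^i-J(\gamma_i)|\le\delta^2$ for all $i$. Call an index **singular** if $|\det\Lambda(y^i)|<\lambda$.

The decoder finds a track with the fewest singular indices by dynamic programming, in $O(|\mathcal Y|^2/(\varepsilon\delta))$ operations. It assigns the value $y^i_0$ to the point $\gamma_in$ and extends these values to the sphere by nearest neighbors.

*Step 3: three likely events.* We show that, with probability $1-O(\varepsilon)$, all of the following hold.

- (E1) $|\operatorname{grad}J(\gamma(t))|\ge3\eta$ for all $t$.
- (E2) At most $\omega/\delta$ indices satisfy $|\det\Lambda(J(\gamma_i))|<2\lambda$.
- (E3) $|J(R)-J(R')|\ge\zeta\,d(R,R')$ whenever $|\operatorname{grad}J(R)|\ge\eta$.

Suppose that a linear map from signals to $\mathbb R^m$ restricts to a surjection on $\mathcal P_5$ with least singular value $\varsigma$. Since $\tau\ge\varepsilon$, its value at $s$ has density $O((\varepsilon\varsigma)^{-m})$. For the gradient or the 2-jet at a fixed frame, $\varsigma$ is a positive constant.

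If (E1) fails, then the gradient is $O(\eta)$ at one of $O(1/(\varepsilon\eta))$ equally spaced times. This has probability $O((\varepsilon\eta)^{-1}(\eta/\varepsilon)^2)=O(\varepsilon)$.

For (E2), fix a gradient of length at least $3\eta$. Then $\det\Lambda$ is linear in the Hessian, with a coefficient vector of length $(y_1^4+y_2^4)^{1/2}\ge\eta^2$. So, at each index, the probability of having such a gradient and $|\det\Lambda|<2\lambda$ is $O(\lambda\varepsilon^{-6}\eta^{-2})$. By Markov's inequality, (E1) holds and (E2) fails with probability $O(\lambda/(\varepsilon^7\eta^2\omega))=O(\varepsilon)$.

For (E3), write $R'=Re^{tw}$ with $|w|=1$ and $t=d(R,R')\in[0,\pi]$, and put $w'=(w_1,w_2)$. If $|w'|\le\eta^2$, then $R'$ is within $O(\eta^2t)$ of $RZ(\pm t)$. Turning the frame by $t$ turns the gradient by $t$, so

$$|J(R')-J(R)|\ge2\eta\sin(t/2)-O(\eta^2t)\ge\eta t/2\ge\zeta t .$$

For $|w'|\ge\eta^2$, consider the linear map

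$$\mathcal D_{R,w,t}[f]=\frac{J_2[f](Re^{tw})-J_2[f](R)}{t}=\int_0^1dJ_2[f](Re^{utw})\,w\,du ,$$

which is also defined at $t=0$. It maps $\mathcal P_5$ onto $\mathbb R^6$ whenever $w'\ne0$:

- If $t>0$, the two frames lie over different points. Multiply an arbitrary quadratic polynomial by the cube of an affine function that vanishes at the first point but not at the second. This gives the zero 2-jet at the first point and any prescribed 2-jet at the second.
- If $t=0$, take $f$ homogeneous of degree 1, 2 or 3 in the tangent coordinates at $Rn$. The resulting map is block triangular. Its diagonal blocks are given by differentiation along $w'$ on homogeneous polynomials, which is onto.

The singular values on $\mathcal P_5$ are bounded and do not depend on $R$. The analytic function $\det(\mathcal D\mathcal D^*)$ of $(w,t)$ vanishes on $\{|w|=1\}\times[0,\pi]$ only where $w'=0$. Łojasiewicz's inequality (Bierstone and Milman 1988) states that if $g_1,g_2$ are analytic near a compact semianalytic set and $g_2$ vanishes wherever $g_1$ does on that set, then $|g_2|^q\le C|g_1|$ there for some $q$ and $C$. We apply it with $g_2=|w'|^2$, which fixes $q$. The least singular value is then at least a constant times $|w'|^q\ge\eta^{2q}$.

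Multiplying $R$ and $R'$ on the right by the same $A\in SO(2)$ preserves $t$ and $|w'|$, and changes $|J(R)-J(R')|$ by a bounded factor. So it suffices to consider $R=Z(\alpha)Y(\beta)$. The parameters $(\alpha,\beta,w,t)$ then form a five-dimensional set, on which $\mathcal D[s]$ is $O(1)$-Lipschitz by the $C^4$ bound. If (E3) fails, then $|\mathcal D[s]|=O(\zeta)$ at one of the $O(\zeta^{-5})$ points of a $\zeta$-net of the part where $|w'|\ge\eta^2$. This has probability

$$O\big(\zeta^{-5}(\zeta/(\varepsilon\eta^{2q}))^6\big)=O(\varepsilon).$$

*Step 4: correctness.* Assume (E1)–(E3). Points of $\mathcal Y$ within $\delta^2$ of the $J(\gamma_i)$ form a track with at most $\omega/\delta$ singular indices. So the decoder's track $(y^i)$ exists and has at most that many.

Choose $R_i$ with $|J(R_i)-y^i|\le\delta^2$. The gradient at $R_i$ has length at least $\eta$, so (E3) gives $R_{i+1}=R_ie^{u_i}$ with $|u_i|=O(\delta/\zeta)$. Taylor's theorem for $J_1$ and the last track condition give

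$$\Lambda(y^i)(u_i-v_i)=O(\delta^2/\zeta^2).$$

Hence $|u_i-v_i|=O(\delta^2/(\zeta^2\lambda))$ at a nonsingular index. At a singular index, we still have $|u_i-v_i|=O(\delta/\zeta)$. The metric is bi-invariant and the exponential map is 1-Lipschitz, so these errors add without amplification:

$$d(R_i,R_0\gamma_i)\le\sum_j|u_j-v_j|=O\Big(\frac{\delta}{\varepsilon\zeta^2\lambda}+\frac{\omega}{\zeta}\Big)=O(\varepsilon).$$

Therefore $y_0^i=s(R_0\gamma_in)+O(\varepsilon)$ for every $i$. Since the points $\gamma_in$ are $O(\varepsilon)$-dense, $\hat s$ is uniformly within $O(\varepsilon)$ of $\pi_{R_0^{-1}}[s]$. All parameters are fixed powers of $\varepsilon$, which gives the stated bounds on size and running time. ∎
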